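\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ca}{\mathbf{C}^\alpha}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}
\title{Bandlet Image Estimation\\ with Dictionaries of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thresholding in a best bandlet basis is nearly minimax for images with sharp or
blurred $\Ca$ edges, but it uses a very large dictionary. We determine how large
a dictionary has to be. For $\alpha>2$ we compute, up to logarithmic factors, the
smallest risk that thresholding can reach with $K$ vectors grouped into $L$
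orthonormal bases. For integer $\alpha$ and noise level $\sigma$, the minimax rate
costs $\sigma^{-\alpha-2/(\alpha+1)}$ vectors. The lower bound holds for every
dictionary and comes from Fourier restriction to the moment curve. It is attained
by a new bandlet dictionary, which also handles tangent edges.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Dossal, Le Pennec and Mallat \cite{DLM} proved that thresholding in a best bandlet
basis estimates $\Ca$ geometrically regular images at the minimax rate
$\sigma^{2\alpha/(\alpha+1)}$, up to a logarithm. Their dictionary contains more
than $\sigma^{-\alpha-4}$ vectors, and the search for the best basis computes a
coefficient for each of them. The growth of the dictionary has been singled out as
the main difficulty of the approach \cite{CM}. Is it a defect of one construction,
or does every dictionary pay such a price?

This paper computes the price. Up to logarithmic factors in the risk and in
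$\log L$, the smallest maximal risk of thresholding, over all dictionaries with $K$
vectors and $L$ bases and all rules for selecting a basis, is
\begin{equation}\label{eq:rho}
\rho(\sigma,K,L)=\max\Bigg\{\sigma^{\frac{2\alpha}{\alpha+1}},\ \
\max_{1\le d\le\alpha}\bigg(\frac{\sigma^{d^2+d-2}}{K}\bigg)^{\frac{2}{d(d+3)}},\ \
\frac{\sigma^{4/3}}{(\log_2 2L)^{(\alpha-2)/3}}\Bigg\},
\end{equation}
where $d$ is an integer. For integer $\alpha$, the minimax rate thus requires
$\sigma^{-\alpha-2/(\alpha+1)}$ vectors, and this number suffices. For $\alpha=3$
it is $\sigma^{-7/2}$, against $\sigma^{-8}$ in \cite{DLM}. No dictionary of fixed
polynomial size is nearly minimax for all $\alpha$.

Section~\ref{sec:model} defines the images. They are those of Korostelev and
Tsybakov \cite{KT}, with the blur added by Le Pennec and Mallat \cite{LM}, and with
no condition on the angles or distances between edges. The section then reviews the
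known bounds.

Section~\ref{sec:lower} concerns arbitrary dictionaries. It recalls the model
selection theorem, in which the number of vectors appears only as a cost, and
proves the opposite constraint: a dictionary with few vectors, or few bases,
misses some thin curved ribbon. The main tool is Drury's restriction theorem
\cite{Drury}. The term of index $d$ in \eqref{eq:rho} comes from the moment curve
in $\R^d$.

Section~\ref{sec:upper} builds bandlet dictionaries that meet the constraints on
$K$ and $L$ simultaneously. Long bands are assembled from short ones, so that
different bases share most of their vectors, and the basis of a band adapts to
the derivatives of order two and higher of an edge without fixing its exact
position or slope. The section ends with Theorem~\ref{th:final}, the precise form
of \eqref{eq:rho}. One technical lemma is proved in the Appendix.

\section{Image estimation}\label{sec:model}

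\subsection{White noise model}

The image $f\in L^2([0,1]^2)$ is extended by zero to the plane. We observe
$X_g=\langle f,g\rangle+\sigma W_g$ for $g\in L^2$, where $W$ is a standard
Gaussian white noise and $0<\sigma\le1/4$ is known.

We fix $\alpha>2$, $A\ge1$ and an integer $G\ge4$, and put $p=\lceil\alpha\rceil-1$.
The $\Ca$ norm is the maximum of the sup norms of the derivatives of order at most
$p$ and of the $(\alpha-p)$-H\"older constants of those of order $p$. Positive
constants $c,C$ depend only on $\alpha,A,G$ and may change from line to line.

\subsection{Geometrically regular images and their minimax risk}

\begin{definition}
A fragment is a function $a(x,y)\one_{\{x<x_0,\ y<\gamma(x)\}}$, where $(x,y)$ is
any Cartesian coordinate system, $x_0\in\R$, $\|a\|_{\Ca(\R^2)}\le A$ and
$\|\gamma\|_{\Ca(\R)}\le A$. The class $\cF$ consists of the images $f=\tilde f$
and $f=\tilde f\star h$ such that
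\begin{itemize}
\item $\tilde f$ is a sum of at most $G$ fragments,
\item $h$ is supported in $[-s,s]^2$ and $\|h\|_{\Ca}\le s^{-2-\alpha}$, for some
$s\in(0,1]$,
\item $f$ and $\tilde f$ vanish outside $[0,1]^2$.
\end{itemize}
When $f=\tilde f$ we set $s=0$ and let $h$ be the Dirac mass.
\end{definition}

Consider a function that coincides with a $\Ca$ function on each of finitely many
domains with piecewise $\Ca$ boundaries. It is a finite sum of fragments: localize
with a partition of unity, and write each domain as a signed sum of the regions
below its boundary arcs. Apart from the convention at the border of the square,
$\cF$ is thus a uniform version of the model of \cite{DLM,LM}, without its
transversality assumption. The kernel $h$ and the scale $s$ are unknown.

Since $\cF$ contains a ball of $\Ca$ functions supported in the square, every
estimator $F$ satisfies the classical bound \cite{KT}
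\begin{equation}\label{eq:minimax}
\sup_{f\in\cF}\E\|f-F\|^2\ge c\,\sigma^{2\alpha/(\alpha+1)} .
\end{equation}

\subsection{Geometric representations and known bounds}

For $\mathbf{C}^2$ edges, wedgelets \cite{wedge} and curvelets \cite{CD} give a
squared error $M^{-2}$ with $M$ terms, and hence a risk $\sigma^{4/3}$, up to
logarithms. Sch\"afer \cite{Sch} showed that changing the scaling of curvelets does
not improve this rate on smoother edges. Bandlets \cite{LM,PM} reach $M^{-\alpha}$
for all $\alpha$ when the edges are not tangent. Donoho's hypercube argument
\cite{Don01} shows that no dictionary of polynomial size has a better exponent, but
it does not see the degree of the polynomial.

Two lower bounds from other settings are close to ours. Elbr\"achter and Petersen
\cite{EP} limit the rates of Riesz dictionaries by bounding the moments of
$\langle f,g\rangle$ for a random $f$. We follow the same principle, but need the
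exact critical moment for curves. Afshani and Cheng \cite{AC} bound the memory
needed to report the points lying in a thin slab around a polynomial graph of
degree $d$, and the exponent $d(d+3)/2$ already appears in their result. Their
argument bounds intersections of slabs in the pointer machine model, whereas the
vectors of a dictionary may oscillate and have any support.

\section{Projection estimators in arbitrary dictionaries}\label{sec:lower}

\subsection{Thresholding in a selected basis}

A dictionary of size $(K,L)$ is a collection of at most $L$ orthonormal families of
$L^2$, called bases, which contain at most $K$ different vectors in total. We write
$b=\log_2(2L)$. A model is a space $\cM$ spanned by some vectors of one basis. A
\emph{thresholding estimator} is any estimator
\[
F=\sum_{g\in\widehat\cB}X_g\one_{\{|X_g|>T_g\}}\,g,
\]
where the basis $\widehat\cB$ and the thresholds $T_g\in[\sigma,\infty]$ may depend
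on the observation in any way.

Suppose that all bases span the same space $V_N$. The \emph{best basis estimator} is
$P_{\widehat\cM}X$, where the model $\widehat\cM$ minimizes
$\|P_{V_N}X-P_\cM X\|^2+T^2\dim\cM$. It is a thresholding estimator with $T_g=T$.
The following bound goes back to \cite{DJ,BBM}. We take the constants from
\cite[Theorem 1]{DLM}.

\begin{theorem}\label{th:oracle}
If the dictionary has $K\ge2$ vectors and $T=7\sigma\sqrt{\log K}$, the best basis
estimator satisfies, for every $f\in L^2$,
\[
\E\|f-F\|^2\le4\min_{\cM}\big(\|f-P_\cM f\|^2+T^2\dim\cM\big)+64\sigma^2/K .
\]
\end{theorem}

Our lower bounds do not need a common span. They use the seminorm
\[
\|f\|_{M}=\max\{\|P_\cM f\|:\ \cM\text{ a model},\ \dim\cM\le M\}.
\]

\begin{lemma}\label{lem:loss}
If $M\ge4\|f\|^2/\sigma^2$, every thresholding estimator satisfies
$\|f-F\|^2\ge\|f\|^2-\|f\|_M^2$ for every realization of the noise.
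\end{lemma}

\begin{proof}
At most $M$ vectors of $\widehat\cB$ have $|\langle f,g\rangle|>\sigma/2$. For the
others $|\langle f-F,g\rangle|\ge|\langle f,g\rangle|$, because $\langle F,g\rangle$
is zero or exceeds $\sigma$ in modulus. The component of $f$ orthogonal to
$\widehat\cB$ is lost as well.
\end{proof}

\subsection{Ribbons and Fourier restriction}

Let $d\ge1$ and $q=d(d+1)$. For all $v\in L^2([0,1])$,
\begin{equation}\label{eq:drury}
\Big\|\int_0^1v(x)e^{-2\pi i(\theta_1x+\dots+\theta_dx^d)}dx\Big\|_{L^q(\R^d,d\theta)}
\le C_d\|v\|.
\end{equation}
This is Plancherel's theorem for $d=1$ and a case of Drury's theorem \cite{Drury}
for $d\ge2$.

In the rest of this section $\eta=1/100$. Let $\theta$ be uniform on $[0,1]^{d+1}$
and $P_\theta(x)=\sum_{k=0}^d\theta_kx^k$. For $0<w\le1$, consider the unit vector
\[
u_\theta=w^{-1/2}\one_{\{0<x<1,\ 0<y-P_\theta(x)<w\}} .
\]
Its Fourier transform in $y$ is bounded by $\sqrt w$. Removing the vertical
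frequencies $|\xi|\le\eta^2/(2w)$ therefore gives a function $u^\sharp_\theta$ with
$\|u_\theta-u_\theta^\sharp\|\le\eta$.

\begin{lemma}\label{lem:moment}
For every $g\in L^2(\R^2)$,
$\ \E|\langle u^\sharp_\theta,g\rangle|^q\le C_d\,w^{d+1}\|g\|^q$.
\end{lemma}

\begin{proof}
Write $\theta=(\theta_0,\theta')$, let $\hat g(x,\xi)$ be the Fourier transform of
$g$ in $y$, and set
\[
Y(\xi,\theta')=\int_0^1\overline{\hat g(x,\xi)}\,e^{-2\pi i\xi(P_\theta(x)-\theta_0)}dx,
\qquad S(\theta')^2=\int_{|\xi|>\eta^2/2w}|Y(\xi,\theta')|^2d\xi .
\]
As a function of $\theta_0$, $\langle u^\sharp_\theta,g\rangle$ is the Fourier
transform of $Y(\cdot,\theta')$ times a multiplier. This multiplier is supported in
$|\xi|>\eta^2/2w$, is bounded by $\sqrt w$ and has $L^2$ norm at most $1$. Hence
$|\langle u^\sharp_\theta,g\rangle|\le S$ and
$\int|\langle u^\sharp_\theta,g\rangle|^2d\theta_0\le wS^2$, so that
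$\int|\langle u^\sharp_\theta,g\rangle|^qd\theta_0\le wS^q$. By Minkowski's
inequality and \eqref{eq:drury} dilated by $\xi$,
\[
\|S\|_{q}^2\le C\int_{|\xi|>\eta^2/2w}|\xi|^{-2d/q}\|\hat g(\cdot,\xi)\|^2d\xi
\le Cw^{2d/q}\|g\|^2 .\qedhere
\]
\end{proof}

To treat many bases at once, we use a standard form of concentration.

\begin{lemma}\label{lem:conc}
Let $v=m^{-1/2}\sum_{i<m}v_i$, where the $v_i$ are independent, have norm at most
$1$ and lie in fixed, mutually orthogonal subspaces. For every seminorm
$\nu\le\|\cdot\|$,
\[
\mathbb{P}\{\nu(v)>2\E\nu(v)+\eta\}\le2e^{-\eta^2m/16}.
\]
\end{lemma}

\begin{proof}
The event $\mathcal{A}=\{\nu\le2\E\nu\}$ has probability at least $1/2$. Let
$D(v)=\sup_{|\lambda|\le1}\inf_{v'\in\mathcal{A}}\sum_{i:v_i\ne v_i'}|\lambda_i|$,
with $|\lambda|$ the Euclidean norm. Talagrand's convex distance inequality
\cite{Tal} states that $\mathbb{P}\{D\ge x\}\le e^{-x^2/4}/\mathbb{P}(\mathcal{A})$.
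Given $v$, choose $z$ with $\langle z,v\rangle=\nu(v)$ and
$\langle z,\cdot\rangle\le\nu$. Then $\|z\|\le1$. Taking for $\lambda_i$ the norm of
the $i$th component of $z$ gives $\nu(v)\le2\E\nu+2m^{-1/2}D(v)$.
\end{proof}

\subsection{What a dictionary cannot approximate}

A \emph{ribbon} is an image $\one_{\{0<x<1,\ 0<y-\gamma(x)<\delta\}}$, whose squared
norm is $\delta$. A \emph{horizon} is an image $\one_{\{0<x<1,\ 0<y<\gamma(x)\}}$.
Each is a sum of four fragments when its edges have $\Ca$ norm at most $1$.

\begin{theorem}\label{th:lower}
There is $c>0$ such that the following holds for every dictionary of size $(K,L)$,
every $M\ge1$ and every
\begin{equation}\label{eq:delta}
0<\delta\le c\max\bigg\{\max_{1\le d\le\alpha}\Big(KM^{\frac{d(d+1)}2-1}\Big)^{-\frac1{d+1}},\
\frac{b^{2-\alpha}}{\max(M,b)^2}\bigg\}.
\end{equation}
\begin{itemize}
\item[(i)] Some ribbon $f\in\cF$ satisfies $\|f\|^2=\delta$ and $\|f\|_M^2\le\delta/2$.
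\item[(ii)] If moreover $\delta\le cb^{-\alpha}$, some horizon $f\in\cF$ satisfies
$\|f-P_\cM f\|^2\ge\delta/25$ for all models of dimension at most $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m=\lceil C_1b\rceil$ with $C_1$ large, and cut $[0,1]$ into $m$ equal intervals.
Let $\varepsilon(x)$ be any function with a constant value
$\varepsilon_i\in\{0,\pm1\}$ on the $i$th interval. Fix $\chi\in C^\infty_c((0,1))$
with $0\le\chi\le1$, equal to $1$ on $(0,1)$ outside a set of measure $\eta^2$. The
constant $c$ is chosen last. We construct a random curve $\gamma$, with
$\|\gamma-1/2\|_{\Ca}\le1/8$, whose ribbon $f$ of width $\delta$ satisfies
\begin{equation}\label{eq:claim}
\E\|\varepsilon f\|_{2M}\le12\eta\sqrt\delta\qquad\text{for each }\varepsilon .
\end{equation}
The choice $\varepsilon=1$ then proves (i).

\emph{Few vectors.} Suppose that the maximum in \eqref{eq:delta} is the term of index
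$d$. Take $\gamma=1/2+c_0P_\theta$ on $[0,1]$, continued with a fixed cutoff, where
$c_0$ is small. Let $w=\delta/c_0$. Then $\delta^{-1/2}f=Uu_\theta$, where the unitary
map $U$ is a fixed vertical dilation and translation. By H\"older's inequality,
\[
\delta^{-1/2}\|\varepsilon f\|_{2M}\le\eta+(2M)^{\frac12-\frac1q}
\Big(\sum_g|\langle u^\sharp_\theta,U^{-1}(\varepsilon g)\rangle|^q\Big)^{1/q},
\]
the sum being over all vectors of the dictionary. By Lemma~\ref{lem:moment}, the last
term has mean at most $C(M^{q/2-1}Kw^{d+1})^{1/q}\le\eta$.

\emph{Few bases.} Suppose that the maximum is the last term. Take $d=2$, so that
$q=6$, independent copies $\theta^i$ of $\theta$, and
\[
\gamma(x)=\tfrac12+c_0m^{-\alpha}\sum_{i<m}(\chi P_{\theta^i})(mx-i),\qquad
w=\frac{\delta m^\alpha}{c_0}\le Cc\min\Big(1,\frac{m^2}{M^2}\Big).
\]
Let $U_i$ be the unitary map induced by
$(x,y)\mapsto((x+i)/m,\ 1/2+c_0m^{-\alpha}y)$. Then $\delta^{-1/2}\varepsilon f$ is
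within $\sqrt2\eta$ of $v=m^{-1/2}\sum_i\varepsilon_iU_iu_{\theta^i}$.

Let $\Pi$ be the projection onto the step functions of a square grid of
$[0,1]\times[0,4]$. A mesh equal to a small multiple of $w$ gives
$\|u_\theta-\Pi u_\theta\|\le\eta$ and $\operatorname{rank}\Pi\le Cw^{-2}$.
Lemma~\ref{lem:moment} gives $\|\E u^\sharp_\theta\|\le C\sqrt w\le\eta$. The centered
vector $z_\theta=\Pi(u^\sharp_\theta-\E u^\sharp_\theta)$ thus satisfies
\[
\|u_\theta-z_\theta\|\le3\eta,\qquad \E\langle z_\theta,g\rangle^6\le Cw^3\|\Pi g\|^6 .
\]
Put $z=m^{-1/2}\sum_i\varepsilon_iU_iz_{\theta^i}$, so that $\|v-z\|\le3\eta$. The
operator $\Pi'=\sum_iU_i\Pi U_i^{-1}$ is an orthogonal projection. The
Marcinkiewicz--Zygmund inequality for independent centered variables gives
$\E\langle z,g\rangle^6\le C(w/m)^3\|\Pi'g\|^6$.

Fix a basis $\cB$, and let $\nu$ be the $\ell^2$ norm of the $2M$ largest coefficients
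in $\cB$. Since $\sum_{g\in\cB}\|\Pi'g\|^6\le\operatorname{rank}\Pi'\le Cmw^{-2}$,
\[
\E\nu(z)^6\le(2M)^2\sum_{g\in\cB}\E\langle z,g\rangle^6\le CwM^2/m^2\le\eta^6 .
\]
Hence $\E\nu(v)\le4\eta$. By Lemma~\ref{lem:conc} and a union bound over the bases,
$\|v\|_{2M}\le9\eta$ except with probability $2Le^{-\eta^2m/16}\le\eta$. As
$\|v\|\le1$, \eqref{eq:claim} follows.

\emph{Horizons.} Let $\omega,\omega'$ be independent and uniform in $\{0,1\}^m$, and
let $\varepsilon_i=\omega_i-\omega'_i$. By \eqref{eq:claim} and Fubini's theorem, we can
fix $\gamma$ with $\E_\varepsilon\|\varepsilon f\|_{2M}\le12\eta\sqrt\delta$. By
Lemma~\ref{lem:conc} and Hoeffding's inequality,
\[
\|\varepsilon f\|_{2M}\le\sqrt\delta/4\qquad\text{and}\qquad\|\varepsilon f\|\ge\sqrt\delta/2
\]
except with probability $3e^{-\eta^2m/16}$. For $C_1$ large, some $L+1$ words $\omega$
therefore satisfy these inequalities pairwise.

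Let $f_\omega$ be the horizon with edge $\gamma(x)+\delta\sum_i\omega_i\chi(mx-i)$. It
belongs to $\cF$ because $\delta m^\alpha$ is small. Two of these $L+1$ horizons have
their best $M$-term approximations in the same basis. Their difference is within
$\eta\sqrt\delta$ of $\varepsilon f$, so its distance to each model of dimension at
most $2M$ is at least $(\sqrt3/4-\eta)\sqrt\delta>2\sqrt\delta/5$. One of the two
approximation errors exceeds $\sqrt\delta/5$.
\end{proof}

\section{Best basis estimation with smallest bandlet dictionaries}\label{sec:upper}

We now show that Theorem~\ref{th:lower} is sharp. Fix $r\in[2,\alpha]$ and a large $M$,
and aim at the squared error $\delta=M^{-r}$ with about $M$ terms. The bound
\eqref{eq:delta}, with $d=\lfloor r\rfloor$, requires about $M^{\kappa(r)}$ vectors, where
\[
\kappa(r)=1+\sum_{k\ge0}(r-k)_+=2r+\sum_{k\ge2}(r-k)_+ .
\]

Let $\Lambda$ be a power of two comparable to $(\log M)^3$. We write $x\lesssim y$ for
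$x\le\Lambda^Cy$. A quantity is \emph{negligible} if it is $O(M^{-n})$ for every $n$, as
is $e^{-c\sqrt\Lambda}$. A function is \emph{Gevrey} if its derivatives of order $n$ are
bounded by $C^{n+1}n!^2$. This class contains cutoff functions and is stable under
products and composition. We use two more standard facts.
\begin{itemize}
\item[(F1)] The Fourier transform of a compactly supported Gevrey function is entire,
and is $O(e^{-c|\operatorname{Re}z|^{1/2}})$ when $\operatorname{Im}z$ is bounded.
\item[(F2)] If $|\partial_x^n\Phi|$ and $|\partial_y^n\Phi|$ are at most
$C^{n+1}\lambda^nn!^2$ on $[-1,1]^2$ for all $n$, with $\lambda\ge1$, then $\Phi$ is
uniformly within $CDe^{-c\sqrt{D/\lambda}}$ of a polynomial of degree $D$. This is
Jackson's theorem applied in each variable.
\end{itemize}

\subsection{Subbands and pixels}

Let $w$ run over the powers of two in $[\delta,M^{-1/2}]$, and let $w_0$ be the largest.
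Take a real Littlewood--Paley decomposition with Gevrey multipliers. For $w<w_0$,
$\psi_w=w^{-2}\psi(\cdot/w)$ with $\hat\psi$ supported in an annulus. The filter
$\psi_{w_0}$ is low-pass, and $\sum_w\hat\psi_w^2\le1$ with equality for
$|\xi|\le c/\delta$. Both $f$ and $\tilde f$ are bounded and have bounded variation.
Their energy at frequencies above $1/w$ is therefore $O(w)$.

Take Gevrey functions $\chi_Q$, supported in finitely many discs $Q$ of a small fixed
radius, such that $\sum_Q\chi_Q^2\le1$ with equality on $[-1,2]^2$. The fragments of
$\tilde f$ are bounded by at most $2G$ curves of bounded curvature. Those that meet the
doubled disc $2Q$ are almost straight there, and can be continued as almost straight
curves. Among $8G$ equally spaced directions, one is uniformly transversal to all of
them. We take it as the vertical axis of $Q$, with origin at the center.

On $2Q$, each fragment then vanishes or is a $\Ca$ function times at most two factors
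$\one_{\{y<\gamma_g(x)\}}$ or $\one_{\{y>\gamma_g(x)\}}$, with
$\|\gamma_g\|_{\Ca([-2,2])}\le C$. The two curves of one fragment have slopes that
differ by at least $c$. Hence
\begin{equation}\label{eq:corner}
|\gamma_g(x)-\gamma_{g'}(x)|\ge c|x-x_*|
\end{equation}
for some $x_*\in[-2,2]$, called the corner of the fragment. Curves of different
fragments are unrelated. There are boundedly many choices of axes. We build a
dictionary for each choice and take the union.

Let $\cP$ be the set of polynomials of degree at most $p$ that are bounded on $[-2,2]$,
with all their derivatives, by a large fixed integer $A'$. For each $(w,Q)$, tile
$[-1,1]\times[-A'-3,A'+3]$ with pixels of side $w$. Attach to each pixel the
polynomials of degree at most $\Lambda$, with the $L^2$ norm of the pixel, and
$\Lambda^8$ \emph{spare coordinates} orthogonal to them. Fix an orthonormal basis of
\emph{pixel vectors} in this space. Let $H$ be the orthogonal sum over all pixels and all
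$(w,Q)$, so that $\dim H\lesssim\delta^{-2}$. With $\Pi$ the projection onto the
piecewise polynomials, define
\[
Jf=\big(\Pi(\chi_Q\cdot\psi_w\star f)\big)_{w,Q}\in H,
\]
with all spare coordinates equal to zero. The map $J$ is a contraction. By Bernstein's
inequality and (F2), the error made by $\Pi$ is negligible. Thus
$\|f\|^2-\|Jf\|^2\le C\delta$ on $\cF$. Naimark's dilation removes the redundancy of $J$.

\begin{lemma}\label{lem:dil}
Let $\Theta:E\to E'$ be a contraction between Euclidean spaces, and let
$\dim Z\ge\dim E'$. There is an isometry $\iota:E'\to E\oplus Z$ with
$\langle v,\iota e\rangle=\langle\Theta v,e\rangle$ for all $v\in E$ and $e\in E'$.
\end{lemma}

\begin{proof}
Embed $E'$ in $Z$ and set $\iota e=\Theta^*e\oplus(1-\Theta\Theta^*)^{1/2}e$.
\end{proof}

Let $V$ be the space of step functions on a dyadic grid of $[0,1]^2$ with mesh about
$\delta$. Then $v=P_Vf$ satisfies $\|f-v\|^2\le C\delta$. A finer grid, with
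$N\lesssim\delta^{-2}$ cells, gives a space $V_N=V\oplus Z$ with $\dim Z\ge\dim H$.
Lemma~\ref{lem:dil} for $J|_V$ provides an isometry $\iota:H\to V_N$ with
$\|v-\iota Jv\|=\|(1-J^*J)^{1/2}v\|$. Therefore
\begin{equation}\label{eq:iota}
\|f-\iota Jf\|\le\|(1-J^*J)^{1/2}f\|+3\|f-v\|\le C\sqrt\delta .
\end{equation}
An orthonormal basis of $H$, mapped by $\iota$ and completed by a fixed basis of
$V_N\ominus\iota H$, is an orthonormal basis of $V_N$. It is now enough to build bases
of $H$ and to approximate $Jf$.

\subsection{A dictionary of nested bandlet bases}

\paragraph{Bands}
Fix $(w,Q)$ with $w<w_0$. Let $I\subset[-1,1]$ be a dyadic interval with
$w\le|I|\le w^{1/r}$, and let $\tau\in[\Lambda w,1/\Lambda]$ be a power of two. By
rounding Taylor coefficients, we find a $\tau$-net $\cN(I,\tau)\subset\cP$ of $\cP$ for
the sup norm on $I$, with
\begin{equation}\label{eq:net}
\#\cN(I,\tau)\le C\prod_{k=0}^p\max(1,|I|^k/\tau).
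\end{equation}
A \emph{band} is a triple $\beta=(I,P,\tau)$ with $P\in\cN(I,\tau)$. Its pixels are defined
recursively, like the digital lines of Brady's Radon transform \cite{Brady}. If $|I|=w$,
they are the pixels above $I$ that meet $\{|y-P(x)|\le\Lambda\tau\}$. Otherwise they are
the pixels of two children $\beta_i=(I_i,P_i,\tau)$, where $I_1,I_2$ are the halves of $I$
and $P_i\in\cN(I_i,\tau)$ is a fixed polynomial within $\tau$ of $P$ on $I_i$. The
recursion has depth $O(\log M)$, so above $I$
\begin{equation}\label{eq:band}
\{|y-P(x)|\le\Lambda\tau/2\}\subset\beta\subset\{|y-P(x)|\le2\Lambda\tau\}.
\end{equation}

Let $E_\beta^0$ be the image under $\Pi$ of the polynomials in $(x,y)$ of degree at most
$\Lambda^2\tau/w$, restricted to $\beta$. Let $Z_\beta$ consist of the spare coordinates of
the pixels in the first $\min(|I|,\tau)/w$ columns of $\beta$. Put
\[
E_\beta=E_\beta^0\oplus Z_\beta,\qquad n_\beta=\tau\min(|I|,\tau)/w^2 .
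\]
Then $\dim Z_\beta\ge\Lambda^8n_\beta$. Counting polynomials if $\tau\le|I|$, and pixels
otherwise, gives $\dim E_\beta\lesssim n_\beta$. Moreover
$E_\beta\subset E_{\beta_1}\oplus E_{\beta_2}$.

As in Alpert's transform \cite{Alpert,PM}, fix an orthonormal basis of \emph{detail
vectors} in $(E_{\beta_1}\oplus E_{\beta_2})\ominus E_\beta$. For a band of one column, use
the complement of $E_\beta$ in the span of its pixel vectors. Each band has
$\lesssim n_\beta$ detail vectors. Any orthonormal basis of $E_\beta$, together with the
detail vectors of $\beta$ and of its descendants, can replace the pixel vectors of $\beta$.

\paragraph{Ridge bases}
A \emph{ridge} along a polynomial $\Xi$ above $I$ is a function
$\one_I(x)\Phi(x,(y-\Xi(x))/w)$, where $\Phi(x,z)$ vanishes for $|z|>C\Lambda$ and
\begin{equation}\label{eq:ridge}
|I|^n|\partial_x^n\Phi|+|\partial_z^n\Phi|\le C^{n+1}n!^2\qquad(n\ge0).
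\end{equation}
The next lemma says that one basis serves for all positions and slopes. It holds for any
fixed values of the constants in its hypotheses, and is proved in the Appendix.

\begin{lemma}\label{lem:ridge}
Let $\beta=(I,P,\tau)$ be a band, and let $R\in\cP$ satisfy $|R-P|\le\tau$ on $I$. There is
an orthonormal basis $\cB(\beta,R)$ of $E_\beta$ with the following property. For every
affine $l$ with $|l|\le C\tau$ on $I$ and $|l'|\le C$, some $\lesssim1$ of its vectors span a
space at negligible distance from $\Pi u$, for all ridges $u$ along $R+l$.
\end{lemma}

For each band, we let $R$ run over a $w$-net of these admissible polynomials, for the sup
norm on $I$ modulo affine functions. After $I$ is rescaled to unit length, the $k$th
coefficient of $R-P$ is $O(\min(|I|^k,\tau))$. The net thus needs at most
$C\prod_{k=2}^p\max(1,\min(|I|^k,\tau)/w)$ elements.

Fix $|I|$ and $\tau$. Multiply the last number by $2/|I|$, by \eqref{eq:net} and by
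$n_\beta$. The factors with $k=0,1$ combine with $n_\beta/|I|$ to give $w^{-2}$, and $\tau$
cancels in the others. The number of detail and ridge vectors is thus
\begin{equation}\label{eq:count}
\lesssim w^{-2}\prod_{k=2}^p\max(1,|I|^k/w)\le M^{2r}\prod_{k=2}^pM^{(r-k)_+}=M^{\kappa(r)} .
\end{equation}
There are $\lesssim1$ values of $(w,Q,|I|,\tau)$ and $\lesssim M^{2r}$ other vectors, so the
total is $\lesssim M^{\kappa(r)}$.

\paragraph{The basis of a geometry}
A \emph{geometry} for $(w,Q)$ first specifies a power of two $t\ge1$ with
$t^{2\alpha}\le w/\delta$. It stands for the blur width in pixels. With $M_t=M/t^2$, this
condition implies
\begin{equation}\label{eq:t}
t^2\le M,\qquad tw\le M^{-1/(4\alpha)},\qquad M_t^{-r}\le w .
\end{equation}
Put $m_0=4G^2$ and
\[
B=\big\lceil\Lambda^{m_0+2}M_t^{(r-2)/(\alpha-2)}\big\rceil,\qquad
n=\big\lceil\Lambda^{2m_0+4}tM_t/B\big\rceil .
\]
Cut $[-1,1]$ into $B$ equal intervals. On each of them, the geometry specifies at most $2G$
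polynomials $P_g\in\cP$, whose Taylor coefficients at the left endpoint are multiples of
$B^{-\alpha}$. It also specifies at most $G$ corners in $w\Z\cap[-2,2]$. The logarithm of the
number of geometries is $\lesssim M^{(r-2)/(\alpha-2)}$.

We first group the curves that are close to each other. Let $\tau_0$ be the least power of
two above $\Lambda B^{-\alpha}+\Lambda^2tw$, and let $\tau_m=\Lambda^{2m}\tau_0$ for
$m\le m_0$. By \eqref{eq:t}, all $\tau_m$ are at most $1/\Lambda$. Cut the $B$ intervals at
the isolated solutions of $|P_g-P_{g'}|=\tau_m$. This gives $O(B)$ open intervals $I'$. There
are fewer than $m_0$ pairs $\{g,g'\}$, so on each $I'$ some $\tau=\tau_m$ with $m<m_0$ has the
property that
\begin{equation}\label{eq:gap}
\text{for each pair, }\ |P_g-P_{g'}|\le\tau\text{ on }I'\quad\text{or}\quad
|P_g-P_{g'}|>\Lambda^2\tau\text{ on }I' .
\end{equation}
The first alternative is an equivalence relation. Choose a leader $g_0$ in each class.

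Cut each $I'$ into $n$ equal pieces. There are $\lesssim M/t$ pieces in all, each of length at
most $t/(\Lambda M)\le w^{1/r}$. We have $\tau\le2\Lambda^{2m_0}(B^{-\alpha}+tw)$,
$n\ge\Lambda^{m_0+2}t/2$ and $B^{2-\alpha}M_t^{-2}\le M_t^{-r}\le w$. Hence
\begin{equation}\label{eq:flat}
\tau/n^2\le w .
\end{equation}
A column of pixels is \emph{exceptional} if it contains an endpoint of a piece or lies within
$\Lambda^2tw$ of a corner. As $t\le M/t$, there are $\lesssim M/t$ such columns. The others form
$\lesssim M/t$ dyadic intervals $I$, each contained in a piece.

For each $I$ and each leader $g_0$, choose a band $\beta=(I,P,\tau)$ with
$|P-P_{g_0}|\le\tau$ on $I$. Choose $R$ in its net so that $P_{g_0}-R$ is within $w$ of an
affine function on $I$. These bands are disjoint by \eqref{eq:band} and \eqref{eq:gap}. The
basis of the geometry consists of the bases $\cB(\beta,R)$, the corresponding detail vectors,
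and the pixel vectors outside the bands. All choices are made by fixed rules.

A basis of the dictionary is obtained by taking, for each $(w,Q)$, either the pixel basis or,
if $w<w_0$, the basis of a geometry.

\subsection{Approximation in the nested dictionary}

\begin{theorem}\label{th:upper}
There are $C$ and $M_0$ such that, for $2\le r\le\alpha$ and $M\ge M_0$, the dictionary above
consists of orthonormal bases of one space $V_N$, has size $(K,L)$ with
\[
K\le M^{\kappa(r)}(\log M)^C,\qquad \log_2(2L)\le M^{\frac{r-2}{\alpha-2}}(\log M)^C,
\]
and provides for every $f\in\cF$ a model $\cM$ with
\[
\dim\cM\le M(\log M)^C,\qquad\|f-P_\cM f\|^2\le M^{-r}(\log M)^C .
\]
\end{theorem}

\begin{proof}
The vectors and bases were counted above. By \eqref{eq:iota}, it remains to approximate each
component $(w,Q)$ of $Jf$ with $\lesssim M$ vectors and squared error $\lesssim\delta$. For
$w=w_0$ we keep all pixel vectors. Assume $w<w_0$.

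\emph{Step 1: the blur.} Let $t$ be the least power of two with $t\ge\max(1,s/w)$. Let
$\tilde\psi_w$ be a filter of the same kind as $\psi_w$, whose multiplier equals $1$ on the
support of $\hat\psi_w$. With $h_w=h\star\tilde\psi_w$,
\begin{equation}\label{eq:blur}
\psi_w\star f=\int h_w(e)\,(\psi_w\star\tilde f)(\cdot-e)\,de,\qquad\|h_w\|_1\le Ct^{-\alpha}.
\end{equation}
Indeed $\|h\|_1\le C$, the Taylor remainder of order $p$ of $h(\cdot-e)$ has $L^1$ norm at most
$C(|e|/s)^\alpha$, and all moments of $\tilde\psi_w$ vanish. By (F1), the mass of $h_w$ outside
$|e|\le\Lambda tw$ is negligible.

If $t^{2\alpha}>w/\delta$, the component has energy at most $Cwt^{-2\alpha}\le C\delta$, and we
keep nothing. Otherwise we use the geometry given by $t$, the rounded corners and the rounded
Taylor polynomials $P_g$ of the $\gamma_g$. Thus $|\gamma_g-P_g|\le CB^{-\alpha}$ and
$|\gamma_g''-P_g''|\le CB^{2-\alpha}$.

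\emph{Step 2: the vectors kept.} Consider $I\subset I'$ and a curve $\gamma_g$ with leader
$g_0$. By \eqref{eq:gap} and Markov's inequality for polynomials,
$|(\gamma_g-P_{g_0})''|\le C\tau/|I'|^2$ on $I'$. By \eqref{eq:flat} and the choice of $R$,
$\gamma_g-R$ is within $Cw$ of an affine function $l_g$ on $I$. We have $|l_g|\le C\tau$ on
$I$. We also have $|l_g'|\le C$, since $\gamma_g-R$ is Lipschitz and $|I|\ge w$.

For $|e|\le\Lambda tw$, let $\gamma_{g,e}(x)=\gamma_g(x-e_1)+e_2$. The difference
$\gamma_{g,e}-\gamma_g$ and its derivative are $O(\Lambda tw)$. Its oscillation on $I$ is
therefore at most $Ct^2w/M\le Cw$. Hence
\begin{equation}\label{eq:Xi}
|\gamma_{g,e}-\Xi|\le Cw\ \text{ on }I,\qquad\text{where }\Xi=R+l_g+jw
\end{equation}
for some integer $|j|\le C\Lambda t$. For all $I$, $g$ and such $j$, keep the vectors given by
Lemma~\ref{lem:ridge} for $l_g+jw$. In the exceptional columns, keep the vectors of all pixels
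within $\Lambda^2tw$ of a curve $\gamma_g$. The span $\cM'$ of the kept vectors has dimension
$\lesssim(M/t)\,t=M$ and does not depend on $e$.

We claim that, for $|e|\le\Lambda tw$,
\begin{equation}\label{eq:goal}
\operatorname{dist}\big(\Pi(\chi_Q\cdot(\psi_w\star\tilde f)(\cdot-e)),\ \cM'\big)^2
\lesssim(t/M)^\alpha .
\end{equation}
By \eqref{eq:blur} and Minkowski's inequality, the squared error is then
$\lesssim t^{-2\alpha}(t/M)^\alpha\le\delta$, as required.

\emph{Step 3: reduction to a polynomial edge.} By linearity, it suffices to prove
\eqref{eq:goal} for one translated fragment $\phi$. Up to a negligible error, the value of
$\psi_w\star\phi$ at a point depends only on $\phi$ within distance $\Lambda w$ of it. We may
thus replace the fragment by its expression on $2Q$. At vertical distance more than
$C_2\Lambda w$ from the curves of $\phi$, with $C_2$ large, vanishing moments give
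$|\psi_w\star\phi|\le Cw^\alpha$. This contributes an energy $Cw^{2\alpha}\le CM^{-\alpha}$.
In the exceptional columns, all other points lie in pixels that were kept.

Above an interval $I$, the curves of $\phi$ are at least $c\Lambda^2w$ apart by
\eqref{eq:corner}. Let $\gamma=\gamma_{g,e}$ be one of them, with $\Xi$ as in \eqref{eq:Xi}.
Near it, $\phi$ equals $0$, $a\one_{\{y<\gamma\}}$ or $a\one_{\{y>\gamma\}}$. We treat the second
case, the third being symmetric. Let $\zeta$ be a Gevrey cutoff equal to $1$ for
$|z|\le2C_2\Lambda$ and to $0$ for $|z|\ge3C_2\Lambda$. It remains to approximate
\begin{equation}\label{eq:resp}
\one_I(x)\,\zeta\big((y-\Xi(x))/w\big)\,\chi_Q\cdot\psi_w\star(a\one_{\{y<\gamma\}}).
\end{equation}
Up to a negligible error, this function depends only on a square of side $C\Lambda|I|$ centered
on the arc. Replace $a$ and $\gamma$ by their Taylor polynomials $\bar a$ and $\bar\gamma$ of
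degree $p$ at the center. The squared $L^2$ error on the square is at most
$C(\Lambda|I|)^{\alpha+1}$, and convolution with $\psi_w$ does not increase it. Since
$\sum|I|\le2$ and $|I|\le t/(\Lambda M)$, these errors add up to $\lesssim(t/M)^\alpha$. Moreover
$|\bar\gamma-\Xi|\le Cw$ on $I$, because $|I|^\alpha\le w$.

\emph{Step 4: a polynomial edge gives a ridge.} At the point $(x,\Xi(x)+wz)$, the function
$\psi_w\star(\bar a\one_{\{y<\bar\gamma\}})$ differs negligibly from
\[
\Phi_0(x,z)=\int_{-\Lambda}^{\Lambda}\int_{-\infty}^0
\psi\Big(v,\ z-v'+\frac{\Xi(x)-\bar\gamma(x-wv)}{w}\Big)\,
\bar a\big(x-wv,\ \bar\gamma(x-wv)+wv'\big)\,dv'dv .
\]
Let $x$ be complex and within $|I|$ of $I$. The polynomial $(\Xi-\bar\gamma)(x)/w$ remains
bounded. The quotient $(\bar\gamma(x)-\bar\gamma(x-wv))/w$ is $O(\Lambda)$, and its imaginary part
is $O(\Lambda|I|)=O(1)$. By (F1), $\Phi_0$ is holomorphic and bounded by $C$ for these $x$ and for
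$|\operatorname{Re}z|\le4C_2\Lambda$, $|\operatorname{Im}z|\le1$. Cauchy's estimates give
\eqref{eq:ridge} for $\Phi_0$. The Gevrey factors $\zeta(z)$ and $\chi_Q(x,\Xi(x)+wz)$ preserve
these bounds. After the replacement of Step 3, \eqref{eq:resp} is therefore a ridge along $\Xi$,
up to a negligible error. Lemma~\ref{lem:ridge} now gives \eqref{eq:goal}.
\end{proof}

The best basis can be found in polynomial time from the coefficients $X_g$. Once the axes are
chosen, the penalized criterion is additive over $(w,Q)$. Once $t$ and the corners are also
chosen, it is additive over the $B$ intervals. Each of these choices, and the choice of the $P_g$
on one interval, ranges over a list of size polynomial in $M$.

\subsection{Bandlet estimators of optimal size}

Let $\mathcal{R}(\sigma,K,L)$ be the infimum of $\sup_{f\in\cF}\E\|f-F\|^2$ over all dictionaries
of size $(K,L)$ and all their thresholding estimators.

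\begin{theorem}\label{th:final}
Let $\alpha>2$ and let $\rho=\rho(\sigma,K,L)$ be given by \eqref{eq:rho}. There are $c,C>0$ such
that, for all $\sigma\le1/4$ and $K,L\ge1$,
\[
\mathcal{R}(\sigma,K,L)\ge c\,\rho .
\]
If $\log_2(2L)\ge C|\log\sigma|^C$, then also
\[
\mathcal{R}(\sigma,K,L)\le C|\log\sigma|^C\rho .
\]
\end{theorem}

\begin{proof}
If the maximum in \eqref{eq:rho} is the first term, the lower bound is \eqref{eq:minimax}.
Otherwise let $M=\rho/\sigma^2\ge\sigma^{-2/(\alpha+1)}$. If the maximum is the term of index $d$,
then $KM^{d(d+1)/2-1}\rho^{d+1}=1$. If it is the last term, then $b^{2-\alpha}M^{-2}=\rho$, and
comparison with the first term gives $b\le\sigma^{-2/(\alpha+1)}\le M$. In both cases
Theorem~\ref{th:lower}(i) applies with $\delta=c\rho$ and $c\le1/4$. For the resulting ribbon,
Lemma~\ref{lem:loss} gives a loss of at least $\delta/2$.

For the upper bound, let $\lambda=C'|\log\sigma|^{C'}$ with $C'$ large. Let $\rho'$ be the value of
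\eqref{eq:rho} with $K$ and $b$ replaced by $K'=K/\lambda$ and $b'=b/\lambda\ge1$. Then
$\rho'\le\lambda^\alpha\rho$. If $\rho'\ge M_0^{-\alpha}$, the estimator $F=0$ suffices. Otherwise
we choose $r$ and $M$ as follows.
\begin{itemize}
\item If $\rho'\le\sigma^{4/3}$, write $\rho'=\sigma^{2r/(r+1)}$ with $r\in[2,\alpha]$, and put
$M=\sigma^{-2/(r+1)}$. The term $d=\lfloor r\rfloor$ gives $K'\ge M^{\kappa(r)}$, and the last term
gives $b'\ge M^{(r-2)/(\alpha-2)}$.
\item If $\rho'>\sigma^{4/3}$, put $r=2$ and $M=\rho'^{-1/2}$. The term $d=1$ gives
$K'\ge M^4=M^{\kappa(2)}$.
\end{itemize}
In both cases $M^{-r}=\rho'$, $M\sigma^2\le\rho'$ and $M_0\le M\le1/\sigma$. For $C'$ large, the
dictionary of Theorem~\ref{th:upper} has size $(K,L)$, and its number of vectors is polynomial in
$1/\sigma$. By Theorem~\ref{th:oracle}, its best basis estimator has risk at most
$C|\log\sigma|^C(M^{-r}+M\sigma^2)\le2C|\log\sigma|^C\rho'$ on $\cF$.
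\end{proof}

Up to logarithmic factors, a risk $\sigma^{2r/(r+1)}$ with $2\le r\le\alpha$ is thus attainable if
and only if
\[
K\ge\sigma^{-\frac{2\kappa(r)}{r+1}}\qquad\text{and}\qquad
\log_2(2L)\ge\sigma^{-\frac{2(r-2)}{(r+1)(\alpha-2)}} .
\]
Neither resource can replace the other. For integer $r$, the first condition reads
$K\ge\sigma^{-r-2/(r+1)}$. It is forced by ribbons with polynomial edges, which depend on only
finitely many parameters. The case $r=\alpha$ also shows that the nearly minimax rate of
\cite{DLM} holds uniformly without any transversality assumption, with a larger power of the
logarithm.

The result has two limits. The logarithmic factors are not optimized, and the dictionary depends on
$\alpha$, $A$ and $G$. Also, the least favorable images have two edges at distance about $\rho$ from
each other. For a single curved edge, Theorem~\ref{th:lower}(ii) gives the same approximation
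bounds provided $\log_2(2L)\le c\delta^{-1/\alpha}$. The dictionaries above satisfy this condition
when $r<\alpha$. We do not know whether it can be removed.

\appendix
\section{Proof of Lemma~\ref{lem:ridge}}

The basis comes from a warped frame of ridgelet type \cite{Can99}, generated by shears as in
\cite{GLLWW}.

\emph{The space $E_\beta^0$ almost contains the ridges.} Let $u$ be a ridge along $\Xi=R+l$. By
\eqref{eq:band}, $u$ is supported in $\beta$, and $z=(y-\Xi(x))/w$ satisfies
$|z|\le3\Lambda\tau/w$ on $\beta$. By (F2), $\Phi$ is negligibly close on this range to a
polynomial in $(x,z)$ of degree at most $\Lambda^2\tau/(pw)$. That is a polynomial in $(x,y)$ of
degree at most $\Lambda^2\tau/w$. On a single pixel $z$ varies by $O(1)$, and the same argument with
degree $\Lambda/p$ shows that $\|u-\Pi u\|$ is negligible. Hence $u$ and $\Pi u$ are both negligibly
close to one element of $E_\beta^0$.

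\emph{A Parseval frame.} Rescale $I$ to $(0,1)$ and use $(y-R(x))/w$ as vertical coordinate. Up to a
constant factor this change of variables is unitary. The ridge becomes
$\Phi(x,y-\lambda_0-\lambda_1x)$, with
\begin{equation}\label{eq:range}
|\lambda_0|\le C\tau/w,\qquad|\lambda_1|\le C\min(|I|,\tau)/w .
\end{equation}
Take a Whitney partition $\sum_{i\in\Z}\chi_i^2=1$ of $(0,1)$. Here $\chi_i$ is supported in
$x_i+h_i[0,1]\subset[0,1]$, $h_i\le C2^{-|i|}$, and the functions $\chi_i(x_i+h_i\,\cdot)$ are
uniformly Gevrey. The map $u\mapsto\big(h_i^{1/2}(\chi_iu)(x_i+h_ix,y)\big)_i$ is an isometry into a
sum of copies of $L^2(\R^2)$.

Let $\hat\varphi(\xi_1,\xi_2)=\varphi_1(\xi_2)\varphi_2(\xi_1/\xi_2)$, with $\varphi_1$ and
$\varphi_2$ real, even and Gevrey. We take $\varphi_1$ supported in $1/8\le|\xi|\le1/2$ with
$\sum_j\varphi_1(2^{-j}\xi)^2=1$, and $\varphi_2$ supported in $[-1,1]$ with
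$\sum_m\varphi_2(\cdot-m)^2=1$. Since $\hat\varphi$ is supported in $[-1/2,1/2]^2$, expansion in
Fourier series and these two identities show that
\[
\varphi_{j,m,k}(x,y)=2^{j/2}\varphi(x-k_1,\ 2^jy+mx-k_2),\qquad j,m\in\Z,\ k\in\Z^2,
\]
is a Parseval frame of $L^2(\R^2)$. Use it in each copy. This gives a Parseval frame of
$L^2(I\times\R)$, indexed by $(i,j,m,k)$, which does not depend on $l$.

\emph{Sparsity.} The $i$th component of the ridge is $h_i^{1/2}v(x,y-\mu_0-\mu_1x)$, with
$\mu_0=\lambda_0+\lambda_1x_i$ and $\mu_1=\lambda_1h_i$. The function $v$ is bounded and supported in
$[0,1]\times[-C\Lambda,C\Lambda]$. Integration by parts and \eqref{eq:ridge} give
$|\hat v(\xi)|\le C\Lambda e^{-c|\xi|^{1/2}}$. The frame coefficient equals
$h_i^{1/2}\langle v,\varphi_{j,m',k'}\rangle$, with the real parameters
\[
m'=m+2^j\mu_1,\qquad k'=(k_1,\ k_2-2^j\mu_0).
\]

The Fourier transform of $\varphi_{j,m',k'}$ has $L^1$ norm $C2^{j/2}$. It is supported where
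$|\xi_2|\ge2^j/8$ and $|\xi_1|\ge(|m'|-1)/8$. Hence
$|\langle v,\varphi_{j,m',k'}\rangle|\le C\Lambda2^{j/2}e^{-c(2^j+|m'|)^{1/2}}$. If
$|k'|\ge C(1+\Lambda2^j+|m'|)$, the support of $v$ and the decay of $\varphi$ also give the bound
$C\Lambda2^{j/2}e^{-c|k'|^{1/2}}$. Use the geometric mean of the two bounds in that case, and the
first bound otherwise. Every coefficient is then at most
\[
C\Lambda\,2^{(j-|i|)/2}\exp\big(-c(2^j+|m'|+|k'|/\Lambda)^{1/2}\big).
\]
The energy is therefore negligible outside the index set
\[
S_l=\{|i|\le\Lambda,\quad 2^{-\Lambda}\le2^j\le\Lambda,\quad|m'|\le\Lambda,\quad|k'|\le\Lambda^2\},
\]
which has $O(\Lambda^7)$ elements. The union of the $S_l$ still has $O(\Lambda^7)$ elements when
$(\lambda_0,\lambda_1)$ ranges over a unit square. By \eqref{eq:range}, the union $S$ of all the $S_l$
satisfies $\#S\le C\Lambda^7n_\beta\le\dim Z_\beta$.

\emph{The basis.} Apply Lemma~\ref{lem:dil} to the contraction that maps an element of $E_\beta^0$ to
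its frame coefficients with indices in $S$. We obtain an orthonormal family of $E_\beta$, indexed by
$S$, in which the elements of $E^0_\beta$ have exactly these coefficients. Complete it to a basis
$\cB(\beta,R)$. By the first paragraph, its vectors indexed by $S_l$ carry all but a negligible part
of the energy of $\Pi u$. \qed

\end{document}
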